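\documentclass[a4paper]{scrartcl}

\usepackage{amsthm,amsmath,amssymb,xspace}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\containment}{\textup{NP}~$\subseteq$~\textup{coNP/poly}\xspace}
\newcommand{\WK}{\textup{WK[1]}\xspace}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{On Polynomial Kernels for Integer Linear Programs with Few Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feasibility of integer linear programs (ILPs) with $n$ variables and $m$ constraints has no kernel of size polynomial in $n+m$ unless \containment, and the only obstacle is the length of the numbers (Kratsch, 2013). We ask how many large numbers it takes. For coefficients, the answer is three. The problem is \WK-hard, and so has no polynomial kernel, even if all but three coefficients are in $\{-1,0,1\}$. In contrast, there is a polynomial kernel whenever the large coefficients lie in two columns of the augmented matrix. For the values of variables there is no such threshold. For every fixed $d$, ILPs with arbitrary coefficients in which all but $d$ variables are binary have kernels of size $\Oh((n+m)^{8d+5})$, and the exponent cannot be brought below $d+1$ unless \containment. Finally, we show that three large coefficients can replace any number of ``big-$M$'' coefficients.
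\end{abstract}

\section{Introduction}

Large numbers enter an integer linear program (ILP) in ordinary ways: as a capacity on the right-hand side, as a ``big-$M$'' that lets a binary variable switch off a constraint, or as the value of a variable that counts copies of an item. The rest of the model may well be small. This paper asks how many large numbers an efficient preprocessing can tolerate. We measure preprocessing by \emph{polynomial kernelization}, that is, polynomial-time reduction to an equivalent instance whose size is polynomial in a parameter (see Section~\ref{sec:prelim}).

In \textsc{ILP Feasibility} (ILPF) we are given $A\in\Z^{m\times n}$ and $b\in\Z^m$ and ask whether $Ax\le b$ has a solution $x\in\Z^n$. Kratsch~\cite{Kratsch} proved that ILPF($n+m$) has no polynomial kernelization unless \containment. As he points out, the length of the numbers is the sole cause, since there are only $m(n+1)$ of them. His proof needs many large numbers. To combine $t$ graphs on $\nu$ vertices, it uses $\Theta(\nu^2\log t)$ large coefficients and as many variables of large range.

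The known positive results lie at the opposite extreme. If \emph{no} entry of $A$ is large, then proximity theorems give a polynomial kernel for arbitrary $b$; see Jansen, Kahler, and Wambsganz~\cite{JKW}. If \emph{no} variable has a large range, then the coefficient reduction of Frank and Tardos~\cite{FT} gives a polynomial kernel for arbitrary $A$ and $b$, as shown by Etscheid et al.~\cite{EKMR}. Other work restricts the structure of $A$~\cite{JK}, or allows many variables with small coefficients~\cite{Wlod}. To our knowledge, the cases between ``none'' and ``many'' have not been considered.

To make the question precise, let each instance come with an integer threshold $\Delta\ge1$. A \emph{coefficient} is an entry of the augmented matrix $(A\mid b)$, and it is \emph{large} if its absolute value exceeds $\Delta$. A variable is \emph{bounded} if the instance explicitly restricts it to a range within $\{-\Delta,\dots,\Delta\}$, and \emph{unbounded} otherwise. Our parameter is
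\[ N=n+m+\lceil\log\Delta\rceil . \]

\textbf{Large coefficients.} Our first result is that three large coefficients already rule out polynomial kernels (Section~\ref{sec:three}). It also gives hardness for the class \WK of Hermelin et al.~\cite{HKSWW}, which is conjectured to exclude even polynomial Turing kernels.

\begin{theorem}\label{thm:three}
ILPF($n+m$) is \WK-hard on instances in which all but three coefficients are in $\{-1,0,1\}$. In particular, it has no polynomial compression on these instances unless \containment. This remains true if every row and column of $A$ has at most three nonzero entries.
\end{theorem}

The number three is optimal, and in a strong sense (Section~\ref{sec:two}).

\begin{theorem}\label{thm:two}
ILPF($N$) has a polynomial kernelization on instances whose large coefficients lie in at most two columns of $(A\mid b)$.
\end{theorem}

The threshold has a geometric reason. A pointed cone in the plane has at most two extreme rays. A cone in $\R^3$ can have $2^\ell$ extreme rays and still be the projection of a cone with $\Oh(\ell)$ facets. Three large coefficients suffice to pick a point far out on one of these rays, and that point operates $\ell$ big-$M$ switches at once.

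\textbf{Large values.} One may count large numbers in the solution instead of in the input. Here the behavior is different: no fixed number of unbounded variables destroys polynomial kernels, and the price of each is a polynomial factor (Section~\ref{sec:unbounded}).

\begin{theorem}\label{thm:unbounded}
Fix $d\ge1$. ILPF($N$) with arbitrary coefficients and at most $d$ unbounded variables has a kernel of size $\Oh(N^{8d+5})$. Unless \containment, it has no compression of size $\Oh(N^{d+1-\varepsilon})$ for any $\varepsilon>0$, even if all bounded variables are binary.
\end{theorem}

The Frank--Tardos reduction does not apply directly, because the unbounded variables may need as many bits as the input has. The closest tools are the results of Kannan~\cite{Kannan} and of Eisenbrand and Shmonin~\cite{ES} on ILPs of fixed dimension with varying right-hand side. They split the right-hand sides into regions with few candidate solutions each, but the number of regions depends on the length of the coefficients. Like them, we use the slicing method of Lenstra~\cite{Lenstra}. Our number of cases is independent of the coefficients, and its exponent is linear in $d$.

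Theorem~\ref{thm:unbounded} is also the last step in the proof of Theorem~\ref{thm:two}. In Section~\ref{sec:further} we complement Theorem~\ref{thm:three} by showing that ILPs in which no large coefficient multiplies an unbounded variable are \emph{complete} for \WK. Table~\ref{tab} gives an overview.

\begin{table}[t]
\centering\small
\begin{tabular}{|l||c|c|c|}
\hline
columns with large & only $b$ & any two & three or more\\
coefficients & PK~\cite{JKW} & \textbf{PK (Thm.~\ref{thm:two})} & \textbf{WK[1]-hard (Thm.~\ref{thm:three})}\\
\hline
unbounded & none & constant $d$ & unrestricted\\
variables & PK~\cite{EKMR} & \textbf{size $\boldsymbol{N^{\Theta(d)}}$ (Thm.~\ref{thm:unbounded})} & no PK~\cite{Kratsch}\\
\hline
\end{tabular}
\caption{\label{tab}Polynomial kernels (PK) for ILPF($N$). Lower bounds hold unless \containment. New results are in bold.}
\end{table}

\section{Preliminaries}\label{sec:prelim}

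A \emph{compression} of size $h$ for a parameterized problem maps each instance with parameter $k$, in polynomial time, to an equivalent instance of some fixed problem that has at most $h(k)$ bits. It is a \emph{kernelization} if the target is the same problem and the new parameter is also at most $h(k)$. Either is \emph{polynomial} if $h$ is. A \emph{polynomial parameter transformation} is a polynomial-time many-one reduction whose output parameter is polynomially bounded in the input parameter.

The class \WK consists of the problems that have such a transformation to \textsc{Clique}($k\log\nu$), where $k$ is the clique size and $\nu$ the number of vertices. Problems that are \WK-hard have no polynomial compression unless \containment~\cite{HKSWW}. For lower bounds on the exponent we use the following consequence of the work of Dell and van Melkebeek~\cite{DvM}.

\begin{theorem}[\cite{BJK}]\label{thm:composition}
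Let $L\subseteq\{0,1\}^*$ be NP-hard and let $c\ge1$ be an integer. Suppose that a polynomial-time algorithm maps any $t$ strings of length $s$ to an instance of a problem $\mathcal P$ that has parameter $\Oh(t^{1/c})\cdot s^{\Oh(1)}$ and is positive exactly if one of the strings is in $L$. Then $\mathcal P$ has no compression of size $\Oh(k^{c-\varepsilon})$ for any $\varepsilon>0$, unless \containment.
\end{theorem}

Equations and upper bounds on absolute values abbreviate pairs of inequalities. By the Cook--Levin construction, an NP-property of $s$ binary variables can be expressed with $s^{\Oh(1)}$ further binary variables and constraints, all coefficients being $\Oh(1)$. Logarithms are binary and $\one$ is the all-ones vector. We need four classical results.

\begin{theorem}[\cite{LLL}]\label{thm:lll}
Given $w\in\Q^r$ and a rational $0<\varepsilon<1$, one can find in polynomial time $p\in\Z^r$ and an integer $1\le q\le2^{r^2}\varepsilon^{-r}$ with $\|qw-p\|_\infty\le\varepsilon$.
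\end{theorem}

\begin{theorem}[\cite{FT}]\label{thm:ft}
Given $w\in\Q^r$ and an integer $U\ge1$, one can find in polynomial time $\bar w\in\Z^r$ with $\|\bar w\|_\infty\le2^{4r^3}U^{r(r+2)}$ such that $w^Tx$ and $\bar w^Tx$ have the same sign for all $x\in\Z^r$ with $\|x\|_1<U$.
\end{theorem}

The \emph{lattice width} of a polytope $Q\subseteq\R^d$ is the minimum of $\max_{y,y'\in Q}c^T(y-y')$ over $c\in\Z^d\setminus\{0\}$. For fixed $d$ and a rational polytope given by its vertices, a minimizing $c$ can be found in polynomial time, since this amounts to solving ILPs in $d+1$ variables~\cite{Lenstra}.

\begin{theorem}[Flatness theorem, see~\cite{KL}]\label{thm:flat}
For each $d$ there is an integer $\omega$ such that every polytope in $\R^d$ of lattice width greater than $\omega$ contains an integer point.
\end{theorem}

The last result combines the sensitivity and proximity theorems of Cook et al.\ for the zero objective; see also \cite[Theorems 10.5 and 17.2]{Schrijver}.

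\begin{theorem}[\cite{CGST}]\label{thm:prox}
Let all subdeterminants of $A\in\Z^{m\times n}$ have absolute value at most $D$, where $D\ge1$. Let $R\ge0$ and let $z^\circ\in\R^n$ satisfy $Az^\circ\le b+R\one$. If $Az\le b$ has an integer solution, then it has one with $\|z-z^\circ\|_\infty\le nD(R+1)$.
\end{theorem}

\section{A kernel lower bound for ILPs with three large coefficients}\label{sec:three}

This section proves Theorem~\ref{thm:three}. The usual way to let a bit $p_i$ control a large variable is a constraint with right-hand side $Tp_i$, which costs one large coefficient per bit. The following lemma provides any number of such switches at a total cost of three.

Its proof folds a parabola onto itself. Small descriptions of polygons by folding go back to Ben-Tal and Nemirovski~\cite{BN}; see~\cite{BFMP} for the parabola and~\cite{GHOT} for the related shadows of Klee--Minty cubes. We use two copies of such a description, a small one and a large one, and tie them together in three places.

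\begin{lemma}\label{lem:switch}
For integers $\ell,T\ge1$ one can construct in polynomial time a system of $\Oh(\ell)$ inequalities in $\Oh(\ell)$ variables, among them $p_1,\dots,p_\ell$, $W_1,\dots,W_\ell$, and $V$, such that:
\begin{enumerate}
\item Three coefficients are $\pm T$, and all others have $\Oh(\ell)$ bits.
\item Every integer solution has $p\in\{0,1\}^\ell$ and $V=T$. Moreover, $W_i=0$ if $p_i=0$, and $W_i\ge T$ if $p_i=1$.
\item Every $p\in\{0,1\}^\ell$ extends to an integer solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=\ell+1$, and require $0\le p_i\le1$ and $p_h=1$. The small copy has variables $k_0=0,k_1,\dots,k_h$ and, for $1\le i\le h$, the constraints
\[ |k_i-(k_{i-1}+2^{i-1})|\le2^{i+1}(1-p_i),\qquad |k_i+(k_{i-1}+2^{i-1})|\le2^{i+1}p_i. \]
By induction on $i$, for given $p$ their unique solution is $k_i=(2p_i-1)(k_{i-1}+2^{i-1})$, and
\begin{equation}\label{eq:fold}
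1\le|k_i|=k_{i-1}+2^{i-1}\le2^i-1 .
\end{equation}
In particular, $k_i>0$ if and only if $p_i=1$. Add a variable $f=\sum_{i=1}^h(2^ik_{i-1}+4^{i-1})$. Squaring the equation in~\eqref{eq:fold} and summing over $i$ gives $f=k_h^2$.

The large copy has variables $V$, $F$, and $K_0=0,K_1,\dots,K_h$, with
\begin{equation}\label{eq:large}
|K_i|\le K_{i-1}+2^{i-1}V\quad(1\le i\le h),\qquad F=\sum_{i=1}^h(2^iK_{i-1}+4^{i-1}V).
\end{equation}
We set $W_i=K_i+K_{i-1}+2^{i-1}V$. The only constraints that contain $T$ are
\begin{equation}\label{eq:three}
V\le T,\qquad F\le Tf,\qquad K_h\ge Tk_h .
\end{equation}
The values $V=T$, $K_i=Tk_i$, and $F=Tf$ satisfy \eqref{eq:large} and~\eqref{eq:three}, which proves the third claim.

For the second claim, take any integer solution. Expanding the squares shows that
\begin{equation}\label{eq:squares}
VF-K_h^2=\sum_{i=1}^h\bigl((K_{i-1}+2^{i-1}V)^2-K_i^2\bigr),
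\end{equation}
and each summand is non-negative by~\eqref{eq:large}. Hence $VF\ge K_h^2\ge T^2k_h^2=T\cdot Tf>0$. As $V\ge|K_1|\ge0$, both $V$ and $F$ are positive, so \eqref{eq:three} gives $VF\le T\cdot Tf$. Thus equality holds throughout. We get $V=T$ and $K_h=Tk_h$, and every summand in~\eqref{eq:squares} vanishes, so that $K_{i-1}=|K_i|-2^{i-1}T$. By~\eqref{eq:fold} and downward induction, $K_i=Tk_i$ for all $i$. Therefore $W_i=T(k_i+|k_i|)$, which is zero if $p_i=0$ and at least $2T$ if $p_i=1$.
\end{proof}

No large coefficient is left for storing the input, so we store it in $T$ itself.

\begin{lemma}\label{lem:hard}
ILPF($N$) is \WK-hard on instances with at most three large coefficients, none of which multiplies an unbounded variable.
\end{lemma}

\begin{proof}
We transform an instance $(G,k)$ of \textsc{Clique}($k\log\nu$). We may assume that $k\ge2$ and that $G$ has vertex set $\{0,\dots,\nu-1\}$ and $t\ge1$ edges.

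\textbf{Construction.} Let $s=\lceil\log\nu\rceil$. Encode an edge $\{u,v\}$ with $u<v$ as $2^su+v$, and let $e_1,\dots,e_t<2^{2s}$ be the codes of the edges. Let $\pi_1<\dots<\pi_t$ be the first $t$ primes. By Chinese remaindering, compute an integer $T\ge1$ of polynomial length with
\[ T\equiv e_i\pmod{\pi_i^{2s}}\qquad(1\le i\le t). \]
The ILP consists of three parts.
\begin{enumerate}
\item There are $s$-bit numbers $v_1,\dots,v_k$ and, for $1\le a<b\le k$, a number $\mu_{ab}$ with $\Oh(s^2)$ bits. All of them are represented by binary variables. We require that $\mu_{ab}$ is the $2s$-th power of a prime not exceeding $\pi_t$. This can be tested in time $s^{\Oh(1)}$~\cite{AKS}, so it takes $s^{\Oh(1)}$ variables and constraints.
\item We apply Lemma~\ref{lem:switch} once, to all bits $p$ of all $\mu_{ab}$ and to their complements $\bar p=1-p$. Write $W(p)$ and $W(\bar p)$ for the corresponding variables.
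\item For each pair $a<b$ there is a variable $q_{ab}$. For the bit $p$ of $\mu_{ab}$ that has weight $2^j$, we add a variable $z_{abj}$ with
\begin{equation}\label{eq:product}
0\le z_{abj}\le W(p),\qquad 0\le q_{ab}-z_{abj}\le W(\bar p).
\end{equation}
Finally, we require
\begin{equation}\label{eq:divide}
V=\sum_j2^jz_{abj}+2^sv_a+v_b .
\end{equation}
\end{enumerate}
The ILP is built in polynomial time and has $(ks)^{\Oh(1)}$ variables and constraints. All coefficients other than the three copies of $T$ have $(ks)^{\Oh(1)}$ bits. The variables multiplied by $T$ are $f$ and $k_h$, for which we add the valid bounds $0\le f,k_h\le4^h$. So we can choose $\Delta$ as required, with $\log\Delta=(ks)^{\Oh(1)}$.

\textbf{Soundness.} In an integer solution, Lemma~\ref{lem:switch} and~\eqref{eq:product} give $z_{abj}=p\,q_{ab}$. Thus \eqref{eq:divide} reads $T=\mu_{ab}q_{ab}+2^sv_a+v_b$, where $\mu_{ab}=\pi_i^{2s}$ for some $i$. Both $2^sv_a+v_b$ and $e_i$ lie in $[0,\mu_{ab})$, so they are equal. Hence $v_a$ and $v_b$ are distinct and adjacent, for all $a<b$.

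\textbf{Completeness.} Let $v_1<\dots<v_k$ form a clique. If $e_i$ encodes $\{v_a,v_b\}$, set $\mu_{ab}=\pi_i^{2s}$, $q_{ab}=\lfloor T/\mu_{ab}\rfloor$, and $z_{abj}=p\,q_{ab}$. Extend the bits to solutions of the first two parts. Then \eqref{eq:divide} holds, and so does \eqref{eq:product} because $0\le q_{ab}\le T$.
\end{proof}

To obtain Theorem~\ref{thm:three}, it remains to reduce the other coefficients to $\{-1,0,1\}$ and to make the matrix sparse. This routine step is in Appendix~\ref{app:sparse}.

\section{Polynomial kernelization for few unbounded variables}\label{sec:unbounded}

This section proves Theorem~\ref{thm:unbounded}. Throughout, $d$ is fixed and hidden constants may depend on it. We write the instance as
\[ Ay\le b(x),\qquad y\in\Z^d,\quad x\in X=\{-\Delta,\dots,\Delta\}^{n-d}, \]
where now $A\in\Z^{m\times d}$ and $b$ is an affine map with integer coefficients. The kernel will be a corollary of the following lemma, which removes the unbounded variables.

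\begin{lemma}\label{lem:eliminate}
In polynomial time one can compute $\Oh(N^{8d})$ ILPs such that the given instance is feasible if and only if one of them is. Each has $\Oh(N)$ variables and constraints, and restricts all variables to absolute value $2^{\Oh(N)}$.
\end{lemma}

The plan is to find few sets of the following kind in which it suffices to look for $y$.

\begin{definition}
A \emph{progression} in $\Q^d$ is a set $\{Gu: u\in\Z^r,\ \|u\|_\infty\le U\}$, given by $G\in\Q^{d\times r}$ and an integer $U\ge1$, where $r=\Oh(N)$ and $\log U=\Oh(N)$. It is \emph{integral} if $G$ is.
\end{definition}

The entries of $G$ may be as long as the input, or polynomially longer. An affine image of $X$ or of a progression is contained in a progression that is easy to compute. The same holds for the sum and for the Cartesian product of two progressions.

We first note that the elements of a progression have few orders of magnitude. The proof is the decomposition that underlies Theorem~\ref{thm:ft}, and is due to Frank and Tardos~\cite{FT}.

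\begin{lemma}\label{lem:scales}
Given a progression $\Theta\subseteq\Q$, one can compute in polynomial time a set of $\Oh(N^3)$ integers that contains $\lfloor\log|\theta|\rfloor$ for all $\theta\in\Theta\setminus\{0\}$.
\end{lemma}

\begin{proof}
Let $\Theta=\{w^Tu:u\in\Z^r,\ \|u\|_\infty\le U\}$ with $w\ne0$. Apply Theorem~\ref{thm:lll} to $w/\|w\|_\infty$ with $\varepsilon=1/(2rU)$, and put $\lambda=\|w\|_\infty/q$ and $w'=w-\lambda p$. Then $|w'^Tu|\le\lambda/2$ for all $u$ in question.

If $p^Tu\ne0$, then $\lambda/2\le|w^Tu|\le rUq\lambda$. This leaves $\Oh(\log(2rUq))=\Oh(N^2)$ values for $\lfloor\log|w^Tu|\rfloor$, and we output them. If $p^Tu=0$, then $w^Tu=w'^Tu$, so we continue with $w'$. The vector $w'$ vanishes wherever $w_i\in\{0,\pm\|w\|_\infty\}$, so we reach the zero vector within $r$ rounds. In each round the norm decreases and the common denominator grows by a factor of at most $q$. Hence the running time is polynomial.
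\end{proof}

The polyhedron $\{y:Ay\le b(x)\}$ changes its shape with $x$. The next lemma replaces it by translates of few fixed shapes.

\begin{lemma}\label{lem:cover}
In polynomial time one can compute $\Oh(N^{5d})$ pairs $(Q,V)$, each consisting of a rational polytope $Q\subseteq\R^d$ with $\Oh(1)$ vertices and a progression $V\subseteq\Q^d$, with the following property. If $x\in X$ and $Ay\le b(x)$ has an integer solution, then there are a pair $(Q,V)$ and a $v\in V$ such that $v+Q$ contains an integer point and all its integer points satisfy $Ay\le b(x)$.
\end{lemma}

\begin{proof}
By the standard bound on the size of integer solutions~\cite[Section 17.1]{Schrijver}, we can add bounds $|y_i|\le L$, with $L$ of polynomial length, without changing the set of feasible $x$. Now $A$ has rank $d$. For the row $a_j^T$ of $A$, define the slack
\[ s_j(y)=b_j(x)+\tfrac12-a_j^Ty . \]
An integer point is a solution exactly if all its slacks are positive. In that case they lie in $[\frac12,L']$, for a number $L'\ge1$ of polynomial length that does not depend on $x$.

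Let $B$ be a set of $d$ linearly independent rows, and put $B_0=B\cup\{0\}$ and $s_0\equiv1$. The slacks $s_B=(s_i)_{i\in B}$ are affine coordinates on $\R^d$, so for each row $j$ we can write
\begin{equation}\label{eq:slack}
s_j=\sum_{i\in B_0}\lambda_{ji}s_i .
\end{equation}
For $i\in B$, the numbers $\lambda_{ji}$ are given by $a_j=\sum_{i\in B}\lambda_{ji}a_i$ and do not depend on $x$. The number $\lambda_{j0}$ is an affine function of $x$.

\textbf{Construction.} We do the following for every $B$. For distinct $i,k\in B_0$ with $\lambda_{ji}\lambda_{jk}\ne0$, let $\rho_{jik}=|\lambda_{jk}/\lambda_{ji}|$. Either $\rho_{jik}$ or its reciprocal is the absolute value of an affine function of $x$. By Lemma~\ref{lem:scales} we can therefore compute a set $E$ of $\Oh(N^4)$ integers such that, for all $x\in X$, every $\rho_{jik}$ lies in $[2^e,2^{e+1}]$ for some $e\in E$.

Let $\kappa=(d+1)^2$. In the space $\R^B$ with coordinates $\sigma_i$, and with $\sigma_0=1$, consider the hyperplanes
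\[ \sigma_i=\frac{g\,2^e}{\kappa}\,\sigma_k\qquad(i\ne k\in B_0,\quad e\in E,\quad g=1,\dots,3\kappa). \]
They cut the box $[\frac12,L']^B$ into $\Oh(N^{4d})$ closed full-dimensional cells, which can be listed in polynomial time. A cell $C$ is described by the box and one interval for each ratio $\sigma_i/\sigma_k$, so it has $\Oh(1)$ vertices. We have
\[ \{y:s_B(y)\in C\}=A_B^{-1}\bigl(b_B(x)+\tfrac12\one\bigr)-A_B^{-1}C . \]
We output $Q=-A_B^{-1}C$ and a progression $V$ that contains $v=A_B^{-1}(b_B(x)+\frac12\one)$ for all $x\in X$. There are $\Oh(N^d)$ sets $B$, and hence $\Oh(N^{5d})$ pairs.

\textbf{Correctness.} Fix $x$ and an integer solution $y$. Choose $B$ to maximize $|\det A_B|/\prod_{i\in B}s_i(y)$. Compare $B$ with the set obtained by exchanging $i\in B$ for $j$. Cramer's rule then gives $|\lambda_{ji}|s_i(y)\le s_j(y)$, and by~\eqref{eq:slack} also $|\lambda_{j0}|\le(d+1)s_j(y)$. So there is little cancellation in~\eqref{eq:slack} at $y$.

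Let $C$ be a cell that contains $s_B(y)$. It suffices to show that $s_j(y')>0$ for every row $j$ and every $y'$ with $s_B(y')\in C$. Choose $k\in B_0$ to maximize $|\lambda_{jk}|s_k(y)$. This maximum is positive because $s_j(y)>0$. Dividing~\eqref{eq:slack} gives
\begin{equation}\label{eq:ratios}
\frac{s_j}{|\lambda_{jk}|s_k}=\pm1+\sum_{i\ne k,\ \lambda_{ji}\ne0}\pm\frac{s_i/s_k}{\rho_{jik}} .
\end{equation}
At $y$, the left-hand side is at least $1/(d+1)$. Consider one summand, and choose $e\in E$ with $2^e\le\rho_{jik}\le2^{e+1}$. By the choice of $k$ we have $s_i(y)/s_k(y)\le\rho_{jik}\le2^{e+1}$. No hyperplane belonging to $i$, $k$, and $e$ cuts the interior of $C$. So the values of $s_i/s_k$ at $y$ and $y'$ differ by at most $2^e/\kappa\le\rho_{jik}/\kappa$. There are at most $d$ summands, so at $y'$ the value of~\eqref{eq:ratios} is at least $1/(d+1)-d/\kappa>0$.
\end{proof}

It remains to find integer points in the translates of one polytope. Slicing creates new shapes, but they depend on a single number, the height of the slice. For this reason each dimension costs only a factor of $\Oh(N^3)$.

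\begin{lemma}\label{lem:hit}
Given a rational polytope $Q\subseteq\R^d$ with $\Oh(1)$ vertices and a progression $V\subseteq\Q^d$, one can compute in polynomial time $\Oh(N^{3d})$ integral progressions with the following property. If $v\in V$ and $v+Q$ contains an integer point, then $v+Q$ meets one of these progressions.
\end{lemma}

\begin{proof}
We use induction on $d$; the case $d=0$ is trivial. If the lattice width of $Q$ exceeds $\omega+1$, shrink $Q$ towards a vertex until it equals $\omega+1$. This is safe, since by Theorem~\ref{thm:flat} every translate of the smaller polytope contains an integer point. After a unimodular change of coordinates, the last coordinate varies by at most $\omega+1$ on $Q$. We call this coordinate the \emph{height} and write points as $y=(y',y_d)$. Let $Q_h=\{y':(y',h)\in Q\}$.

Let $v=Gu\in V$ with $\|u\|_\infty\le U$, and let $y\in v+Q$ be integral. If $h^*$ is the height of some fixed vertex of $Q$, then $y_d$ differs from $\sum_{i=1}^r\lfloor G_{di}\rfloor u_i+\lfloor h^*\rfloor$ by an integer of absolute value at most $rU+\omega+2$. So $y_d$ lies in an integral progression $Y$ that we can compute without knowing $v$ or $y$. The number $h=y_d-v_d$ also lies in a known progression, and $y'\in v'+Q_h$.

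We will compute $\Oh(N^3)$ pairs $(\hat Q,\hat V)$ in dimension $d-1$, again without knowing $v$ or $y$, such that for one of them and some $\hat v\in\hat V$,
\begin{equation}\label{eq:goal}
y'\in\hat v+\hat Q\subseteq v'+Q_h .
\end{equation}
This suffices. By induction, one of the progressions $W$ computed for $(\hat Q,\hat V)$ contains a point $y''\in\hat v+\hat Q$. Then $(y'',y_d)$ lies in both $v+Q$ and $W\times Y$. For each $W$ we output an integral progression containing $W\times Y$.

\textbf{Covering the slices.} If $h$ is the height of a vertex of $Q$, take $\hat Q=Q_h$ and $\hat v=v'$; this gives $\Oh(1)$ pairs. Otherwise $h$ lies between two consecutive vertex heights. Call the nearer one $h_0$ and the other $h_1$. The part of $Q$ between them is the convex hull of its top and bottom faces, so
\[ Q_h=(1-\theta)Q_{h_0}+\theta Q_{h_1},\qquad\text{where }\theta=\frac{h-h_0}{h_1-h_0}\in(0,\tfrac12]. \]
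Put $\eta=2^{\lfloor\log\theta\rfloor}/d$, $\theta_0=\eta\lfloor\theta/\eta\rfloor$, and $\theta_1=\theta_0+\eta$. For given $h_0$ and $h_1$, the number $\theta$ lies in a known progression, and $d\le\lfloor\theta/\eta\rfloor<2d$. By Lemma~\ref{lem:scales} we can list $\Oh(N^3)$ candidates for $(\theta_0,\theta_1)$.

For a polytope $S\subseteq\R^{d-1}$ and $0\le\beta\le\alpha/d$, we have
\[ \alpha S=\bigcup_{w\text{ vertex of }S}\bigl(\beta w+(\alpha-\beta)S\bigr). \]
Indeed, each point of $S$ is a convex combination of at most $d$ vertices, and one of them has weight at least $1/d$; the reverse inclusion is convexity. Since $\eta\le\theta/d\le(1-\theta)/d$, we may apply this to $Q_{h_0}$ with $(\alpha,\beta)=(1-\theta,\theta_1-\theta)$, and to $Q_{h_1}$ with $(\alpha,\beta)=(\theta,\theta-\theta_0)$. We obtain
\[ Q_h=\bigcup_{w_0,w_1}\bigl((\theta_1-\theta)w_0+(\theta-\theta_0)w_1+\hat Q\bigr),\qquad\hat Q=(1-\theta_1)Q_{h_0}+\theta_0Q_{h_1}, \]
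where $w_0$ and $w_1$ range over the $\Oh(1)$ vertices of $Q_{h_0}$ and $Q_{h_1}$. So \eqref{eq:goal} holds for some $w_0,w_1$ with $\hat v=v'+(\theta_1-\theta)w_0+(\theta-\theta_0)w_1$. Once $h_0,h_1,\theta_0,\theta_1,w_0,w_1$ are chosen, $\hat Q$ is a fixed polytope with $\Oh(1)$ vertices. The vector $\hat v$ is then an affine function of $v$ and $\theta$, and so lies in a known progression $\hat V$.

The recursion has constant depth. Hence all numbers keep polynomial length and all hidden constants depend only on $d$ and the number of vertices of $Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eliminate}]
Apply Lemma~\ref{lem:hit} to each pair from Lemma~\ref{lem:cover}. This gives $\Oh(N^{8d})$ integral progressions. Whenever $Ay\le b(x)$ has an integer solution, one of them contains a solution. For the progression given by $G$ and $U$, output the ILP $AGu\le b(x)$ with variables $x\in X$ and $\|u\|_\infty\le U$. Conversely, a solution of this ILP yields the integer solution $y=Gu$.
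\end{proof}

\begin{corollary}\label{cor:kernel}
ILPF($N$) with at most $d$ unbounded variables has a kernel of size $\Oh(N^{8d+5})$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:ft} to each constraint, including its right-hand side, of each ILP from Lemma~\ref{lem:eliminate}. This yields coefficients of $\Oh(N^3)$ bits and preserves the solutions within a common box of side length $2^{\Oh(N)}$.

To form the disjunction, repeat ILPs until their number is a power of two, and let them share $\Oh(N)$ variables confined to this box. Add $\Oh(\log N)$ binary variables that hold an index. To the right-hand side of each constraint of the $i$-th ILP, add $M$ times the Hamming distance between the index and $i$. This distance is affine in the new variables, and $M=2^{\Oh(N^3)}$ suffices to switch the constraint off. The result has $\Oh(N)$ bounded variables, $\Oh(N^{8d+1})$ constraints, and coefficients of $\Oh(N^3)$ bits.
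\end{proof}

The kernel retains the variables $x$, and exactly the same values of $x$ extend to solutions as before. We finish the proof of Theorem~\ref{thm:unbounded} with the lower bound. As in~\cite{Kratsch}, it stores many instances in the digits of a few numbers.

\begin{lemma}
ILPF($n+m$) with $d\ge1$ unbounded variables and all other variables binary has no compression of size $\Oh((n+m)^{d+1-\varepsilon})$ for any $\varepsilon>0$, unless \containment.
\end{lemma}

\begin{proof}
We use Theorem~\ref{thm:composition} with an NP-complete language $L$. By repeating strings, assume that there are $t=K^{d+1}$ of them. View them as $s$-bit numbers $I(i_0,\dots,i_d)$ with $0\le i_j<K$. Put $B_j=2^{sK^{d-j}}$ for $1\le j\le d$, and
\[ D_i=\sum_{i_1,\dots,i_d}I(i,i_1,\dots,i_d)\,B_1^{i_1}\cdots B_d^{i_d}. \]
The numbers $I(i,\cdot)$ are thus the digits of $D_i$ in base $2^s$.

For $0\le j\le d$, take binary variables $x_{j,0},\dots,x_{j,K-1}$ with sum one; they select an index $i_j$. Let $w$ be a number given by $s$ further binary variables, and require $w\in L$. The unbounded variables are $y_1,\dots,y_{d-1}$ and $z$. Abbreviate $y_0=\sum_iD_ix_{0,i}$ and $y_d=2^sz+w$. With $M=2^{2sK^d}$, add for $1\le j\le d$ and $0\le i<K$ the constraints
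\[ -M(1-x_{j,i})\le y_{j-1}-B_j^iy_j\le B_j^i-1+M(1-x_{j,i}). \]
Those with $i=i_j$ say that $y_j=\lfloor y_{j-1}/B_j^{i_j}\rfloor$. The others then hold, since all $y_j$ and $B_j^i$ lie in $[0,\sqrt M)$. So the constraints force exactly $w=I(i_0,\dots,i_d)$, and the ILP is feasible if and only if some string is in $L$. It is built in polynomial time and has $\Oh(K)+s^{\Oh(1)}$ variables and constraints.
\end{proof}

\section{Polynomial kernelization for two large columns}\label{sec:two}

This section proves Theorem~\ref{thm:two}. If $b$ is one of the two columns, we move it to the left-hand side as the column of a new variable that is fixed to one. After padding with unused variables, we may thus assume that the instance is
\begin{equation}\label{eq:twocol}
Az+Hx\le b,\qquad z\in\Z^n,\quad x\in\Z^2,
\end{equation}
where $H\in\Z^{m\times2}$ is arbitrary and the entries of $A$ and $b$ have absolute value at most $\Delta$. All variables may be unbounded. We call a quantity \emph{small} if it has an explicit bound $2^{N^{\Oh(1)}}$ on its absolute value. For example, $D=(n\Delta)^n$ is small, and it bounds all subdeterminants of $A$.

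The first lemma says that $z$ can be chosen as one of few linear functions of $x$, if we allow fractional values and small violations. This is where we need that $x$ lies in the plane.

\begin{lemma}\label{lem:select}
Let $R=mD\Delta^2+\Delta$. In polynomial time one can compute $\Oh(m)$ linear maps $\psi\colon\Q^2\to\Q^n$ such that, for every solution $(z,x)$ of~\eqref{eq:twocol}, one of them satisfies $A\psi(x)+Hx\le b+R\one$.
\end{lemma}

\begin{proof}
Suppose that a cone $K\subseteq\R^2$ is given as a linear image of a cone described by linear inequalities. The part of $K$ in a closed quadrant is generated by at most two linearly independent vectors, namely the endpoints of its intersection with $\{u:\|u\|_1=1\}$. Linear programming finds these generators together with preimages. We use this observation twice.

First, let $C=\{c\in\R^m:c\ge0,\ c^TA=0\}$. We find at most eight vectors in $C$ whose images generate the planar cone $H^TC$. Decompose each into at most $m$ extreme rays of $C$, by repeatedly subtracting a vector of minimal support so that the support shrinks. By Cramer's rule, each extreme ray is spanned by an integer vector with entries at most $D$. We obtain such vectors $c_1,\dots,c_t\in C$, with $t\le8m$, whose images generate $H^TC$. Define $\ell_0=0$ and $\ell_i(x)=c_i^THx$, and for $0\le i\le t$ let
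\[ K_i=\{x\in\R^2: Az+Hx\le\Delta\,\ell_i(x)\one\text{ for some }z\in\R^n\}. \]

We claim that for every solution $(z,x)$ of~\eqref{eq:twocol} there is an $i$ with $x\in K_i$ and $\ell_i(x)\le mD\Delta$. If $\ell_i(x)\le0$ for all $i$, then $c^THx\le0$ for all $c\in C$. By Farkas' lemma, $Az'\le-Hx$ has a real solution $z'$, so $x\in K_0$. Otherwise, by integrality, $\ell_i(x)\ge1$ for some $i$. Then $b\le\Delta\ell_i(x)\one$, so $x\in K_i$. Moreover, $\ell_i(x)=c_i^T(Az+Hx)\le c_i^Tb\le mD\Delta$. This proves the claim.

Second, apply the observation to each $K_i$ and each quadrant. Choose a linear map $\psi$ that sends each generator to the $z$-part of its preimage. Every $x\in K_i$ in this quadrant is a non-negative combination of the generators, so $A\psi(x)+Hx\le\Delta\ell_i(x)\one$. For $x$ and $i$ as in the claim, the right-hand side is at most $mD\Delta^2\one\le b+R\one$.
\end{proof}

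\begin{proof}[Proof of Theorem~\ref{thm:two}]
We construct $\Oh(m^3)$ ILPs, each with $\Oh(N)$ variables and constraints and with small ranges for all but two variables, such that \eqref{eq:twocol} is feasible if and only if one of them is. We then apply Lemma~\ref{lem:eliminate} with $d=2$ to each, and combine all resulting ILPs as in the proof of Corollary~\ref{cor:kernel}. This gives an equivalent ILP of size $N^{\Oh(1)}$. With a new small threshold, it has no large coefficients at all.

Fix a map $\psi$ from Lemma~\ref{lem:select}. Let $\sigma(x)=b-A\psi(x)-Hx$ and $R'=n^2\Delta D(R+1)$. For a set $J$ of rows, let $X_J$ be the set of all $x\in\Z^2$ with
\begin{equation}\label{eq:cell}
-R\le\sigma_j(x)\le R'\quad(j\in J),\qquad\sigma_j(x)>R'\quad(j\notin J).
\end{equation}
The $m$ affine functions $\sigma_j-R'$ have $\Oh(m^2)$ sign patterns on the plane. So we can list in polynomial time $\Oh(m^2)$ sets $J$ that include all those with $X_J\ne\emptyset$. By Lemma~\ref{lem:select}, every solution has $x\in X_J$ for some pair $(\psi,J)$. We build one ILP for each pair.

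\textbf{Removing the rows outside $J$.} Let $x\in X_J$ and $r=b_J-H_Jx$. We claim that $x$ extends to a solution of~\eqref{eq:twocol} as soon as $A_Jz\le r$ has an integer solution. Indeed, $A_J\psi(x)\le r+R\one$, so by Theorem~\ref{thm:prox} there is then such a solution with $\|z-\psi(x)\|_\infty\le nD(R+1)$. Moving from $\psi(x)$ to $z$ changes each row by at most $R'$. Hence the rows outside $J$ hold as well.

\textbf{Bounding the variables.} Take a nonsingular square submatrix of $A_J$ of maximum order, and let $\delta\le D$ be the absolute value of its determinant. Pad its inverse with zeros to an $n\times|J|$ matrix $G$. (If $A_J$ has rank zero, take $G=0$ and $\delta=1$.) Then $A_JGA_J=A_J$, the entries of $G$ are small, and $\delta G$ is integral. Since $r=A_J\psi(x)+\sigma_J(x)$, we get
\[ r-A_JGr=(I-A_JG)\,\sigma_J(x), \]
and this vector is small by~\eqref{eq:cell}. By Theorem~\ref{thm:prox}, if $A_Jz\le r$ has an integer solution, then it has one at small distance from $Gr$.

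Write $x=\delta x'+x''$ with $x'\in\Z^2$ and $x''\in\{0,\dots,\delta-1\}^2$. The point $Gr=Gb_J-\delta GH_Jx'-GH_Jx''$ is at small distance from the integer point $-\delta GH_Jx'-\lfloor GH_J\rfloor x''$, where we round entrywise. So it suffices to look for solutions of the form
\[ x=\delta x'+x'',\qquad z=-\delta GH_Jx'-\lfloor GH_J\rfloor x''+z', \]
with a small integer vector $z'$.

The ILP for $(\psi,J)$ arises by substituting these expressions into~\eqref{eq:cell} and into the rows $J$ of~\eqref{eq:twocol}. We clear denominators and use integrality to make the strict inequalities non-strict. Only the two variables $x'$ lack a small range. By the two steps above, this ILP is feasible if and only if \eqref{eq:twocol} has a solution with $x\in X_J$.
\end{proof}

\section{Further results}\label{sec:further}

Call an instance a \emph{big-$M$ ILP} if no large coefficient multiplies an unbounded variable. The right-hand sides and the coefficients of bounded variables are arbitrary, and any number of variables may be unbounded. For this class the lower bound of Lemma~\ref{lem:hard} is exact. The proof is in Appendix~\ref{app:bigM}.

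\begin{theorem}\label{thm:bigM}
ILPF($N$) on big-$M$ ILPs is \WK-complete.
\end{theorem}

Together with Theorem~\ref{thm:three}, this shows that three large coefficients can do the work of all the big-$M$ coefficients of a model.

\begin{corollary}
Every big-$M$ ILP can be transformed in polynomial time into an ILP with $N^{\Oh(1)}$ variables and constraints, and with all but three coefficients in $\{-1,0,1\}$, that is feasible if and only if the given one is.
\end{corollary}

\section{Conclusion}

Unless \containment, polynomial kernels for ILP feasibility tolerate exactly two large coefficients. They even tolerate two large columns, while three copies of one large number give \WK-hardness. They tolerate any fixed number $d$ of unbounded variables, and the optimal kernel size is then $N^{\Theta(d)}$.

Some questions remain. We have only located the optimal exponent between $d+1$ and $8d+5$. We do not know whether ILPF stays in \WK for every fixed number of large columns when their variables are unbounded. Finally, neither our kernels nor our lower bounds cover programs that have only binary and continuous variables.

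\begin{thebibliography}{99}\small
\bibitem{AKS} M.~Agrawal, N.~Kayal, and N.~Saxena. PRIMES is in P. \emph{Ann. of Math.} 160, 2004.
\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.} 26, 2001.
\bibitem{BJK} H.~L. Bodlaender, B.~M.~P. Jansen, and S.~Kratsch. Kernelization lower bounds by cross-composition. \emph{SIAM J. Discrete Math.} 28, 2014.
\bibitem{BFMP} Y.~Bogomolov, S.~Fiorini, A.~Maksimenko, and K.~Pashkovich. Small extended formulations for cyclic polytopes. \emph{Discrete Comput. Geom.} 53, 2015.
\bibitem{CGST} W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Math. Program.} 34, 1986.
\bibitem{DvM} H.~Dell and D.~van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. \emph{J. ACM} 61, 2014.
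\bibitem{ES} F.~Eisenbrand and G.~Shmonin. Parametric integer programming in fixed dimension. \emph{Math. Oper. Res.} 33, 2008.
\bibitem{EKMR} M.~Etscheid, S.~Kratsch, M.~Mnich, and H.~R\"oglin. Polynomial kernels for weighted problems. \emph{J. Comput. Syst. Sci.} 84, 2017.
\bibitem{FT} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica} 7, 1987.
\bibitem{GHOT} B.~G\"artner, C.~Helbling, Y.~Ota, and T.~Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.
\bibitem{HKSWW} D.~Hermelin, S.~Kratsch, K.~So{\l}tys, M.~Wahlstr\"om, and X.~Wu. A completeness theory for polynomial (Turing) kernelization. \emph{Algorithmica} 71, 2015.
\bibitem{JK} B.~M.~P. Jansen and S.~Kratsch. A structural approach to kernels for ILPs: Treewidth and total unimodularity. In \emph{ESA}, 2015.
\bibitem{JKW} K.~Jansen, K.~Kahler, and C.~Wambsganz. Equivalent instances for scheduling and packing problems. arXiv:2512.10635, 2025.
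\bibitem{Kannan} R.~Kannan. Lattice translates of a polytope and the Frobenius problem. \emph{Combinatorica} 12, 1992.
\bibitem{KL} R.~Kannan and L.~Lov\'asz. Covering minima and lattice-point-free convex bodies. \emph{Ann. of Math.} 128, 1988.
\bibitem{KU} K.~S. Kedlaya and C.~Umans. Fast polynomial factorization and modular composition. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{Kratsch} S.~Kratsch. On polynomial kernels for integer linear programs: Covering, packing and feasibility. In \emph{ESA}, 2013. arXiv:1302.3496.
\bibitem{LLL} A.~K. Lenstra, H.~W. Lenstra, and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.} 261, 1982.
\bibitem{Lenstra} H.~W. Lenstra. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.} 8, 1983.
\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{Wlod} M.~W{\l}odarczyk. Designing compact ILPs via fast witness verification. In \emph{IPEC}, 2025. arXiv:2509.25445.
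\end{thebibliography}

\appendix

\section{Omitted proof from Section~\ref{sec:three}}\label{app:sparse}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Start with the ILP from Lemma~\ref{lem:hard}. We use partial sums and copies of variables, as in~\cite{Kratsch}. Add a variable $o$ that is fixed to one. For each inequality $a^Tx\le\beta$ other than the three in~\eqref{eq:three}, compute $a^Tx-\beta o$ by a sequence of equations $u=u'\pm u''$, each with a new variable $u$. By repeated doubling and binary expansion of the coefficients, $N^{\Oh(1)}$ equations suffice. Replace the inequality by $u\le0$ for the last new variable $u$, and split each equation into two inequalities.

Next, replace each variable that has $j\ge2$ occurrences by $j$ copies, one for each occurrence; the expression $u'+u'$ counts as two occurrences. Force the copies to be equal by $u_1\le u_2\le\dots\le u_j\le u_1$. Now each inequality has at most three variables and each variable is in at most three inequalities. The only coefficients outside $\{-1,0,1\}$ are the three entries $\pm T$. Feasibility is unchanged, and there are $N^{\Oh(1)}$ variables and constraints.
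\end{proof}

\section{Omitted proof from Section~\ref{sec:further}}\label{app:bigM}

We use the characterization of \WK in~\cite[Theorem~10]{Wlod}, which is implicit in~\cite{HKSWW}. A problem with parameter $N$ is in \WK if it meets two conditions. First, an instance $I$ can be decided in time $2^{N^{\Oh(1)}}|I|^{\Oh(1)}$. Second, after polynomial-time preprocessing, a random-access machine can verify positive instances with witness length and running time $(N+\log|I|)^{\Oh(1)}$.

Our verifier has no time to read a large coefficient, but it needs its remainder modulo a number that depends on the witness. The multimodular method of Kedlaya and Umans~\cite{KU} provides this.

\begin{lemma}\label{lem:remainder}
Given an $L$-bit integer $w$ and an integer $\lambda\ge\max\{2,\log L\}$, one can compute in time $(\lambda L)^{\Oh(1)}$ a table from which $w\bmod\delta$ can be obtained in time $\lambda^{\Oh(1)}$, for any given $1\le\delta\le2^\lambda$.
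\end{lemma}

\begin{proof}
We store the sign separately and assume that $w=\sum_{i<L}w_i2^i$ with $w_i\in\{0,1\}$. Let $\mu\ge1$ be minimal with $\lambda^\mu\ge L$. Then $\mu\le\lambda$ and $\lambda^\mu\le\lambda L$. Define
\[ g(X_0,\dots,X_{\mu-1})=\sum_{i<L}w_i\prod_{j<\mu}X_j^{i_j}, \]
where $i_0,\dots,i_{\mu-1}$ are the digits of $i$ in base $\lambda$. For each of the first $2\lambda^3$ primes $\pi$, tabulate $g$ modulo $\pi$ at all $\pi^\mu$ arguments. Since $\pi\le\lambda^{\Oh(1)}$, this takes time $(\lambda L)^{\Oh(1)}$.

Given $\delta$, compute $\alpha_j=2^{\lambda^j}\bmod\delta$ by repeated squaring. Then $w\equiv g(\alpha)\pmod\delta$, and $0\le g(\alpha)\le L\cdot2^{\lambda^3}<2^{2\lambda^3}$. So one lookup per prime and Chinese remaindering give the integer $g(\alpha)$, which we reduce modulo $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bigM}]
Hardness is Lemma~\ref{lem:hard}, and the first condition for membership holds by Lenstra's algorithm~\cite{Lenstra}. For the second, write the instance as $Az\le r$ with $r=b-Hx$. Here $x$ collects the bounded variables, and the entries of $A$ have absolute value at most $\Delta$. By splitting each entry of $z$ into two non-negative variables, we may assume that $A$ has full column rank, which we again call $n$. We use $D$ and the word ``small'' as in Section~\ref{sec:two}.

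Suppose that $x$ extends to a solution. Then the polyhedron $\{z:Az\le r\}$ has a vertex $A_B^{-1}r_B$, and by Theorem~\ref{thm:prox} it contains an integer point $z$ within distance $nD$ of that vertex. Let $\delta=|\det A_B|$. Since $\delta A_B^{-1}$ is integral, $\delta z=\delta A_B^{-1}r_B+u$ for an integer vector $u$ with $\|u\|_\infty\le nD^2$. The witness is $(x,B,u)$, and it has $N^{\Oh(1)}$ bits. The verifier checks the ranges of $x$ and $u$, checks that $A_B$ is nonsingular, and tests whether
\[ \delta A_B^{-1}r_B+u\equiv0\pmod\delta\qquad\text{and}\qquad A(\delta A_B^{-1}r_B+u)\le\delta r . \]
Conversely, if these tests succeed, then $z=A_B^{-1}r_B+u/\delta$ is an integer solution.

Let $w$ be the vector that consists of $1$ and all entries of $H$ and $b$. Each test asks for the sign of a number $w^Ta$ or for its remainder modulo $\delta$, where $a$ is a small integer vector that the verifier can compute in time $N^{\Oh(1)}$. For the signs, the preprocessing stores the vector $\bar w$ from Theorem~\ref{thm:ft}, which has $N^{\Oh(1)}$ bits. For the remainders, it stores the table of Lemma~\ref{lem:remainder} for each entry of $w$, with $\lambda=\lceil\log D+\log|I|\rceil+2$. The verifier then runs in time $(N+\log|I|)^{\Oh(1)}$.
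\end{proof}

\end{document}
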